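# A Short Proof of the Zero-Delay Energy-Distortion Dispersion Bounds Under Additive White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** One source sample is sent with limited energy and unlimited bandwidth over an additive white Gaussian noise channel. For Gaussian and uniform sources, Sevinç and Tuncel bounded the energy-distortion dispersion from below by constants, using high-resolution quantization theory and a numerically optimized compander. A short, non-asymptotic proof of stronger bounds is given here. The quantizer rounds toward zero, after which only a union bound is needed. For both sources, and for any source with a finite absolute moment of some order above six, the distortion is $O(\gamma^{-1/3}e^{-\gamma/6})$ as the energy-to-noise ratio $\gamma$ grows.

**Index Terms.** Companding, energy-distortion dispersion, joint source-channel coding, orthogonal signaling, zero-delay.

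## I. Introduction

Suppose that a sensor must report each reading $X$ as soon as it is taken. Its energy is limited, but it may use an additive white Gaussian noise channel as many times as it likes. Let $D(\gamma)$ be the least mean square error (MSE) attainable at energy-to-noise ratio $\gamma$.

For a uniform source, Burnashev's converse [2] and the schemes in [3], [4] show that $-\gamma^{-1}\ln D(\gamma)\to 1/6$. The converse carries over to a standard Gaussian source, whose density exceeds $1/3$ on $[-1/2,1/2]$. These facts are not used below, but they explain the definition of the *energy-distortion dispersion*,

$$
\Upsilon(\gamma)=-\ln D(\gamma)-\frac{\gamma}{6}.
$$

The main result of Sevinç and Tuncel [1] is

$$
\Upsilon(\gamma)\ \ge\ -\ln\Omega_{opt}+o(1),\qquad \gamma\to\infty, \tag{1}
$$

where $\Omega_{opt}\approx 9.6622$ for $X\sim\mathcal N(0,1)$ and $\Omega_{opt}\approx 0.3884$ for $X\sim\mathcal U[-1/2,1/2]$. Lev and Khina [5] later obtained $\Upsilon(\gamma)\ge\frac13\ln\gamma-O(1)$ for both sources through an analysis of analog pulse position modulation.

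The contribution of this paper is an elementary proof of (1) that also gives the $\frac13\ln\gamma$ term. Let $\lambda$ be any probability density that is even and nonincreasing on $[0,\infty)$, and assume that

$$
A=\mathbb E\!\left[\frac1{\lambda^2(X)}\right]
\qquad\text{and}\qquad
B=\mathbb E[X^2]+\int_{-\infty}^{\infty}x^2\lambda(x)\,dx
$$

are finite. We show that, for every $\gamma>0$,

$$
D(\gamma)\ \le\ 3\left(\frac{AB^2}{4\pi\gamma}\right)^{1/3}e^{-\gamma/6}+\frac{2B}{\sqrt{\pi\gamma}}\,e^{-\gamma/4}. \tag{2}
$$

We deduce that, for every $\gamma>0$,

$$
D(\gamma)\le
\begin{cases}
7\,e^{-\gamma/6}, & X\sim\mathcal N(0,1),\\[2pt]
\frac13\,e^{-\gamma/6}, & X\sim\mathcal U[-1/2,1/2].
\end{cases} \tag{3}
$$

This is (1) with better constants and no $o(1)$ term.

Section II describes the model and proves (2). Sections III and IV treat the two sources. Section V compares the argument with earlier ones and recovers the optimized point density of [1].

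## II. System Model and Distortion Bound

The encoder maps $X$ to $U^N\in\mathbb R^N$, with $\|U^N\|^2\le E$ for every source value. The decoder forms an estimate $\hat X$ from

$$
V^N=U^N+W^N,
$$

where $W^N\sim\mathcal N(\mathbf 0,\sigma_W^2\mathbf I_N)$ is independent of $X$. We write $\gamma=E/\sigma_W^2$. Then $D(\gamma)$ is the infimum of $\mathbb E[(X-\hat X)^2]$ over all $N$, encoders and decoders.

We use the same architecture as [1]. A quantizer with levels $\hat x_1,\dots,\hat x_N$ produces an index $k(X)$. The encoder sends $\sqrt E$ in coordinate $k(X)$ and zero elsewhere. The decoder finds an index $\hat K$ maximizing $V_i$ and outputs $\hat x_{\hat K}$.

A wrong index $i$ can be decoded only if $W_i-W_{k(X)}\ge\sqrt E$. Given $X$, this difference is $\mathcal N(0,2\sigma_W^2)$. The standard normal tail satisfies $Q(s)\le e^{-s^2/2}/(s\sqrt{2\pi})$ for $s>0$, so

$$
\Pr[\hat K=i\mid X]\ \le\ Q\big(\sqrt{\gamma/2}\big)\ \le\ \frac{e^{-\gamma/4}}{\sqrt{\pi\gamma}}\ \triangleq\ q,
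\qquad i\ne k(X). \tag{4}
$$

To define the quantizer, let $N=2n$. Choose $0=a_0<a_1<\dots<a_n=\infty$ so that each interval $[a_j,a_{j+1})$ has $\lambda$-mass $1/N$. If $a_j\le|x|<a_{j+1}$, the index $k(x)$ records $j$ and the sign of $x$, with $0$ counted as positive. Its level is $a_j$ with that sign. Thus $x$ is **rounded toward zero**, and two of the $N$ indices share the level $0$.

Since $\lambda$ is even and nonincreasing on $[0,\infty)$,

$$
|x-\hat x_{k(x)}|\,\lambda(x)\ \le\ \int_{a_j}^{|x|}\lambda(u)\,du\ \le\ \frac1N . \tag{5}
$$

This holds in every cell, including the two unbounded ones. Since the levels come in opposite pairs and each lies at the inner end of its cell,

$$
\sum_{i=1}^N\hat x_i=0,
\qquad
\frac1N\sum_{i=1}^N\hat x_i^2
=2\sum_{j=0}^{n-1}\int_{a_j}^{a_{j+1}}a_j^2\,\lambda(x)\,dx
\ \le\ \int_{-\infty}^{\infty}x^2\lambda(x)\,dx . \tag{6}
$$

The end-to-end MSE therefore satisfies

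$$
\begin{aligned}
\mathbb E[(X-\hat X)^2]
&=\mathbb E\left[\sum_{i=1}^N\Pr[\hat K=i\mid X]\,(X-\hat x_i)^2\right]\\
&\overset{(a)}{\le}\mathbb E\big[(X-\hat x_{k(X)})^2\big]+q\sum_{i=1}^N\mathbb E\big[(X-\hat x_i)^2\big]\\
&\overset{(b)}{\le}\frac{A}{N^2}+qNB .
\end{aligned} \tag{7}
$$

In $(a)$, the probability of the correct index is bounded by $1$ and the others by (4). In $(b)$, the first term is bounded by (5), and the second by expanding the squares and using (6).

Finally, put $t=(2A/(qB))^{1/3}$ and let $N$ be the even integer in $[t,t+2)$. Then

$$
D(\gamma)\ \le\ \frac A{t^2}+qB(t+2)\ =\ 3\left(\frac{AB^2q^2}{4}\right)^{1/3}+2qB .
$$

Substituting the value of $q$ proves (2). ∎

## III. Transmission of a Gaussian Source

For $X\sim\mathcal N(0,1)$, take $\lambda$ to be the $\mathcal N(0,3)$ density, the usual Panter–Dite choice [7]. Then

$$
A=6\pi\,\mathbb E\big[e^{X^2/3}\big]=6\sqrt3\,\pi,\qquad B=1+3=4,
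$$

and (2) becomes

$$
e^{\gamma/6}D(\gamma)\ \le\ \frac{6\sqrt3}{\gamma^{1/3}}+\frac{8\,e^{-\gamma/12}}{\sqrt{\pi\gamma}} . \tag{8}
$$

Hence

$$
\Upsilon(\gamma)\ \ge\ \frac13\ln\gamma-\ln(6\sqrt3)+o(1).
$$

The right-hand side tends to infinity, so (1) follows for the Gaussian source.

To obtain (3), note that for $\gamma\ge8$ we have $\gamma^{1/3}\ge2$ and $\sqrt{\pi\gamma}>5$. The right-hand side of (8) is then less than $3\sqrt3+8/5<7$. For $\gamma<8$, the estimate $\hat X=0$ gives $e^{\gamma/6}D(\gamma)\le e^{4/3}<4$.

## IV. Transmission of a Uniform Source

For $X\sim\mathcal U[-1/2,1/2]$, take $\lambda$ to be the source density. Then $A=1$ and $B=1/6$, so (2) becomes

$$
e^{\gamma/6}D(\gamma)\ \le\ \left(\frac{3}{16\pi\gamma}\right)^{1/3}+\frac{e^{-\gamma/12}}{3\sqrt{\pi\gamma}} . \tag{9}
$$

Hence

$$
\Upsilon(\gamma)\ \ge\ \frac13\ln\frac{16\pi\gamma}{3}+o(1),
$$

which again implies (1).

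For $\gamma\ge8$, the right-hand side of (9) is less than $1/5+1/15<1/3$. For $\gamma<8$, the estimate $\hat X=0$ gives $e^{\gamma/6}D(\gamma)\le e^{4/3}/12<1/3$. This completes the proofs of (1) and (3).

Other sources need only another choice of $\lambda$. If $\mathbb E|X|^p<\infty$ for some $p>6$, then $\lambda(x)\propto(1+|x|)^{-p/2}$ makes $A$ and $B$ finite, and (2) gives $D(\gamma)=O(\gamma^{-1/3}e^{-\gamma/6})$. The source need not be symmetric or have a density.

## V. Comparison with Prior Work

The tools used above are classical. Quantization followed by orthogonal signaling appears in [3], [4], and the pairwise bound (4) is textbook material [8]. Cells of equal $\lambda$-mass are those of Bennett's compander [6]. Bounds of order $N^{-2}$ for unbounded sources under moment conditions go back to Pierce [9], and one-sided rounding is a familiar device in proofs of such bounds. For the uniform source, our calculation is essentially the classical one with the prefactor of the Gaussian tail retained, and we claim no priority for that case.

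The closest work is [1], from which we take the idea of balancing $A$ against $B$. Its proof has four stages:

1. The quantization error is estimated by Bennett's asymptotic formula, whose justification for an unbounded source requires control of the outer cells.
2. The MSE conditioned on a decoding error is computed, and the second moment of the levels is replaced by its limit.
3. The growth rate of $N$ is chosen from a two-regime bound on the error probability.
4. The density $\lambda$ is found from the Karush–Kuhn–Tucker conditions and a numerical search.

Rounding toward zero replaces both limits by the inequalities (5) and (6), which hold for every even $N$. The pairwise bound removes the conditioning and the two regimes. No optimization of $\lambda$ is needed.

The optimized design of [1] can nevertheless be recovered in a few lines. Let $f$ be the Gaussian or uniform source density, and put $w(x)=\mathbb E[X^2]+x^2$. By definition, $\Omega_{opt}$ is the minimum, over $c>0$ and all probability densities $\lambda$, of

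$$
\Omega(c,\lambda)=2cB+\frac{A}{12c^2}
=\int\left(cw\lambda+cw\lambda+\frac{f}{12c^2\lambda^2}\right)dx,
$$

where the last term is read as zero wherever $f=0$. The arithmetic-geometric mean inequality bounds the integrand below by $3(w^2f/12)^{1/3}$, with equality exactly when $(c\lambda)^3=f/(12w)$. Therefore

$$
\lambda_{opt}\propto\left(\frac fw\right)^{1/3},
\qquad
\Omega_{opt}=\left(\frac94\right)^{1/3}\int w^{2/3}f^{1/3}\,dx .
$$

This is the density of [1], with its multiplier identified as $\hat\beta=2c\,\mathbb E[X^2]$. For both sources, $\lambda_{opt}$ is even and nonincreasing on $[0,\infty)$, and its $A$ and $B$ are finite because $\Omega_{opt}$ is. Since $\min_c\Omega(c,\lambda)=3(AB^2/12)^{1/3}$, applying (2) to $\lambda_{opt}$ gives

$$
\Upsilon(\gamma)\ \ge\ -\ln\Omega_{opt}+\frac13\ln\frac{\pi\gamma}{3}+o(1). \tag{10}
$$

The extra term in (10) has a simple origin. The first term of (7) is $12$ times Bennett's value, while the second is smaller than its counterpart in [1] by the factor $2\sqrt{\pi\gamma}$. These factors enter the optimized bound with powers $1/3$ and $2/3$, so the cruder quantizer estimate is more than repaid.

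In our normalization, Lev and Khina [5, Theorems 1 and 2] state that $D(\gamma)\le(K+o(1))\gamma^{-1/3}e^{-\gamma/6}$, with $K\approx4.44$ for the Gaussian source and $K\approx0.091$ for the uniform source. These constants are smaller than ours, and we do not recover them. Their proof relies on earlier bounds for small and large errors in time-delay estimation. In the Gaussian case it also uses the maximizer of a Wiener process with drift and the law of the maximum of a stationary Gaussian process.

In [5, Section V], they ask whether schemes that separate quantization from channel coding can attain any polynomial decay beyond $e^{-\gamma/6}$. The scheme behind (8) and (9) is of this kind, and it attains the same power $\gamma^{-1/3}$ as their analog scheme.
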